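# ON THE GROWTH CONDITION IN DYNAMIC PROGRAMMING WITH UNBOUNDED RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Weighted contraction arguments need discounting to dominate the growth of returns. We show how to find the relevant growth rate when the technology is semialgebraic, has free disposal, is not explosive and allows resources to be split among uses. Increasing returns are admitted. With $d$ goods, the largest average growth rate of consumption over $N$ stages converges with error $O(N^{-1/(2d+1)}\log N)$, and for rational data its limit can be computed to any precision. Existence and computability extend to expected positive powers of consumption under finite-valued i.i.d. multiplicative shocks. Steady and cyclical plans may all understate the rate, and computability fails if resources cannot be split. For convex cones in this class we prove a von Neumann theorem good by good: up to any $\varepsilon>0$, one steady path and one steady price system give every good equal growth and interest factors. For rational data the maximal growth factors are then algebraic and the growth condition is decidable.

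**Keywords:** Dynamic Programming, Unbounded Returns, Increasing Returns, Unbalanced Growth, von Neumann Model.

**JEL classification:** C61, C62, O41

## 1. Introduction

A recursive problem with unbounded returns can be solved by a contraction argument if some weight function bounds returns and grows more slowly than the future is discounted. Boyd (1990) used this idea for the recursion operator and Duran (1997) for the maximizing operator. When returns behave like a power $\theta$ of consumption, each of Duran's examples leads to a condition $\delta g^\theta<1$, where $\delta$ is the discount factor and $g$ the growth factor that can be sustained in the long run. In those examples $g$ is found by inspection. Later work states general conditions in terms of spectral radii, but these are limits over infinitely many stages, and the problem of obtaining them from the technology remains.

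We solve this problem for a class of technologies that contains the usual endogenous growth models with rational exponents, convex or not. The growth rate of consumption exists, and a finite horizon determines it up to an error that can be bounded in advance (Theorem 3.1). Hence, for rational data, the critical discount factor can be computed. If the technology is also convex, the rate solves a static problem (Theorem 4.1). This extends von Neumann's equality of expansion and interest to economies in which goods grow at different rates.

The remainder of this section explains the difficulty and the idea of the proof. Section 2 sets out the model. Section 3 treats increasing returns and shocks, and section 4 convex technologies. Section 5 discusses the assumptions and earlier work.

### 1.1. Which rate of growth?

Consider an economy with physical capital $k$, human capital $h$, land $z$ and consumption $a$:
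$$k'+a\le k^\alpha b^\beta z^{1-\alpha-\beta},\qquad h'\le B(h-b),\qquad z'\le z, \tag{1.1}$$
where $B>1$, $\alpha,\beta>0$ and $\alpha+\beta<1$. The norm of the state can grow at the factor $B$, but consumption only at $B^{\beta/(1-\alpha)}$. A condition based on the norm therefore rejects well posed problems.

The growth of a single good is harder to study. Maximal growth of a norm is submultiplicative, so each finite horizon bounds the limit from above. No such inequality holds for one coordinate. With increasing returns, moreover, the fastest growth may require phases of ever greater length. Section 3.4 gives a model in which every steady or cyclical plan has finite utility while the value is infinite.

### 1.2. Changing the length of a plan

Measure goods in logarithms. A technology described by polynomials then depends, up to a small error, on which monomials dominate and on the ratios among those that do. A step of a plan can thus be copied to any place where this pattern is the same.

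We use this to turn a plan into one of half or twice the length with nearly the same growth rates. Stretches along which the ratios return to moderate values are dropped or repeated. Along the other stretches some ratio is extreme and no longer matters, which permits an induction. The errors are summable over successive doublings of the horizon, so a finite horizon controls the limit from both sides.

## 2. Growth and weights

### 2.1. Description of the model

There are $d$ goods. The technology is a set $H\subset\mathbb R^d_+\times\mathbb R^d_+$, and $\Gamma(x)=\{y:(x,y)\in H\}$. A path is feasible if $x_{t+1}\in\Gamma(x_t)$ for all $t$. The last good is consumption, so the action at stage $t$ is $a_t=x_{t+1,d}$.

Products, quotients, scalar powers, maxima and logarithms of vectors are taken by coordinates. We write $\mathbf 1$ for the vector of ones, $|\cdot|$ for the sup norm, $x^\nu=\prod_i x_i^{\nu_i}$ and $\lambda^w=(\lambda^{w_1},\dots,\lambda^{w_d})$. The letters $C$ and $c$ denote positive constants that may change from line to line. Assume:

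**(A1)** $H$ is closed and semialgebraic, that is, a finite Boolean combination of sets defined by polynomial inequalities.

**(A2)** There is free disposal: if $(x,y)\in H$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in H$. The set $\Gamma(\mathbf 1)$ is bounded and contains some $y\gg0$.

**(A3)** For some rational $w\gg0$, $(x,y)\in H$ implies $(\lambda^wx,\lambda^wy)\in H$ for all $0<\lambda\le1$.

**(A4)** For each $\varepsilon\in(0,1)$ there is $\kappa>0$ such that, for all $x$ and all $y,y'\in\Gamma(x)$, we have $\max\{(1-\varepsilon)y,\kappa y'\}\in\Gamma(x)$.

Assumption (A3) excludes growth that is faster than exponential. Assumption (A4) says that a small sacrifice in one use of resources allows any other use to be run at some small scale. A convex technology that contains the origin and has free disposal satisfies both, with $w=\mathbf 1$ and $\kappa=\varepsilon$.

Convexity is far from necessary. Let $\Gamma(x)$ consist of the $y\le\Phi(x,s)$, where the shares $s$ range over a product of simplices. Suppose $\Phi$ is built from positive constants by sums, products, minima, positive rational powers and CES means with rational exponents. Then (A1) and (A2) hold, and mixing two share vectors gives (A4). Discrete-time versions of the models of Lucas (1988), Romer (1990) and Jones (1995), with nonnegative spillovers, have this form. They satisfy (A3) with $w$ proportional to their balanced growth rates.

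By the Tarski–Seidenberg theorem, a set defined from semialgebraic sets by a first-order formula is semialgebraic. We say that the *data are rational* if $w$ is given and $H$ is given by such a formula with rational coefficients. An algorithm then eliminates quantifiers and decides sentences. We also use that a positive semialgebraic function on $(0,1)$ exceeds some power of its argument near zero. See Basu, Pollack and Roy (2006).

The correspondence $\Gamma$ is locally bounded by (A2) and (A3), and it has a closed graph. If $x^k\to x$, then $x^k\ge\lambda_k^wx$ eventually, for some $\lambda_k\le 1$ tending to one. Hence $\Gamma(x^k)\supset\lambda_k^w\Gamma(x)$, and $\Gamma$ is continuous and compact-valued.

For $\nu\in\mathbb R^d_+$ let
$$m_N(\nu)=\log\max\{x_N^\nu:\ x_0=\mathbf 1,\ x_{t+1}\in\Gamma(x_t)\}.$$
By (A2) and (A3), starting from any $x$ between $\lambda^w$ and $\lambda^{-w}$ changes this number by at most $(w\cdot\nu)\log(1/\lambda)$. Applying this to the first stage gives
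$$|m_{N+1}(\nu)-m_N(\nu)|\le C. \tag{2.1}$$
Let $g_i=\limsup_N\exp(m_N(e_i)/N)$, where $e_i$ is the $i$th unit vector. This is the growth factor of good $i$, and $g=g_d$ is that of consumption.

### 2.2. When a weight exists

Fix $\theta>0$ and $0<\delta<1$, and let $\varphi(a)=1+a^\theta$. Call a continuous function $\psi$ an *$M$-stage weight* if there is $\alpha<1$ such that, along every feasible path,
$$\varphi(a_0)\le\psi(x_0),\qquad \delta^M\psi(x_M)\le\alpha\psi(x_0).$$
These are the growth conditions in (B2) and (C2) of Duran (1997). Let the aggregator $W$ be continuous, increasing and $\delta$-Lipschitz in its second argument, with $|W(a,0)|\le C\varphi(a)$. Given a one-stage weight, his proposition 3.2 shows that
$$Tf(x)=\max_{y\in\Gamma(x)}W(y_d,f(y))$$
is a contraction on the $\psi$-bounded continuous functions and that its fixed point is the value function. A standard argument shows that $g$ decides whether this method applies.

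**Proposition 2.1.** *Under (A1)–(A3) the following are equivalent: (i) $\delta g^\theta<1$; (ii) there is a one-stage weight; (iii) there is an $M$-stage weight for some $M$. If $\delta g^\theta>1$, the supremum of $\sum_t\delta^ta_t^\theta$ is infinite from every $x\gg0$.*

**Proof.** Let $c_N(x)$ be the largest $x_{N,d}$ attainable from $x$. It is continuous by the maximum theorem. Under (i) take $\delta\max\{1,g^\theta\}<\alpha<1$ and set
$$\psi(x)=\sum_{t\ge0}(\delta/\alpha)^t\varphi(c_{t+1}(x)).$$
The series converges uniformly on bounded sets. Since $c_{t+1}(y)\le c_{t+2}(x)$ for $y\in\Gamma(x)$, it is a one-stage weight. Clearly (ii) implies (iii). Under (iii) we have $c_{kM+1}(\mathbf 1)^\theta\le(\alpha\delta^{-M})^k\psi(\mathbf 1)$, so (2.1) gives $\delta g^\theta\le\alpha^{1/M}$. Finally, the supremum is at least $\delta^{N-1}c_N(x)^\theta$ for every $N$. Q.E.D.

### 2.3. The technology in logarithms

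Let $\mathcal L$ be a finite set of linear forms and let $K>0$. Two points are *$K$-similar* if each $\ell\in\mathcal L$ takes the same value at both, or is at least $K$ at both, or is at most $-K$ at both. For a set $S$, write $\log S$ for the logarithms of its strictly positive points.

**Lemma 2.2.** *Let $S\subset\mathbb R^d_+\times\mathbb R^d_+$ be semialgebraic with free disposal. There are a finite set $\mathcal L$ of integer linear forms and a constant $C$ with the following property. If $0<\eta\le1/2$, $K\ge C\log(1/\eta)$ and $(u,v)$ is $K$-similar to a point of $\log S$, then $(u+\eta\mathbf 1,v-\eta\mathbf 1)\in\log S$.*

**Proof.** Membership in $S$ is determined by the signs of finitely many nonzero polynomials $P_j$. Let $\mathcal L$ consist of the forms $(\alpha-\alpha')\cdot z$, where $\alpha,\alpha'$ are exponent vectors of the same $P_j$.

Take $z\in\log S$. Let $\alpha_j$ maximize $\alpha\cdot z$ over the exponents of $P_j$, and put
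$$Q_j(\zeta)=e^{-\alpha_j\cdot z}P_j(\zeta e^z).$$
No coefficient of $Q_j$ is larger in absolute value than the corresponding one of $P_j$, and that of $\zeta^{\alpha_j}$ is unchanged. So $Q_j$ lies in a compact set of nonzero polynomials that does not depend on $z$. The same holds for $Q=\prod_jQ_j$. Let $D$ be its degree.

Let $U=[1,1+\eta/2]^d\times[1-\eta/2,1]^d$. Expand $Q$ about the corner $(\mathbf 1,\mathbf 1)$ and rescale $U$ to the unit cube. The rescaling multiplies the absolute value of each coefficient by at least $(\eta/2)^D$. All norms on polynomials of degree at most $D$ are equivalent, so $|Q(\zeta)|\ge c\eta^D$ for some $\zeta\in U$. The factors are bounded on $U$, hence $|Q_j(\zeta)|\ge c\eta^D$ for every $j$.

Let $z'=(u,v)$ be $K$-similar to $z$, and define $Q_j'$ from $z'$ with the same $\alpha_j$. Corresponding coefficients of $Q_j$ and $Q'_j$ are either equal or both at most $Ce^{-K}$ in absolute value. For $K\ge C\log(1/\eta)$, therefore, $Q_j(\zeta)$ and $Q'_j(\zeta)$ have the same sign. Free disposal gives $\zeta e^z\in S$, so $\zeta e^{z'}\in S$. A second use of free disposal gives the claim. Q.E.D.

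## 3. Increasing returns

**Theorem 3.1.** *Under (A1)–(A4), for each $\nu\in\mathbb R^d_+$ there are numbers $\gamma(\nu)$ and $C$ such that*
$$\left|\frac{m_N(\nu)}N-\gamma(\nu)\right|\le C\,N^{-1/(2d+1)}\log N\qquad\text{for all }N\ge2. \tag{3.1}$$
*If the data and $\nu$ are rational, an algorithm finds such a $C$ and computes $\gamma(\nu)$ to any prescribed precision.*

In particular $g=e^{\gamma(e_d)}$ is a limit. For rational data and rational $\theta$, the threshold $g^{-\theta}$ of Proposition 2.1 is computable.

Replacing each $x_i$ by $x_i^{1/w_i}$ preserves the assumptions and only changes $\nu$. So in the proofs of this section we take $w=\mathbf 1$.

### 3.1. Regular paths

We first show that little is lost by using paths whose logarithms move in small steps.

Let $F_i(x)=\max\{y_i:y\in\Gamma(x)\}$. The map $F$ is semialgebraic and increasing, and $F(\lambda x)\ge\lambda F(x)$ for $\lambda\le1$. Hence $f(u)=\log F(e^u)$ is nonexpansive in the sup norm.

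Applying (A4) $d-1$ times gives $cF(x)\in\Gamma(x)$ for all $x$. Consider the largest $\kappa\le1$ such that $\max\{(1-\varepsilon)y,\kappa F(x)\}\in\Gamma(x)$ for all $(x,y)\in H$. It is a positive, nondecreasing, semialgebraic function of $\varepsilon$. So it is at least $\varepsilon^q$ on $(0,1/2]$, for some integer $q$.

Given a feasible path and $\varepsilon\le1/2$, define its *regularization* by $\tilde x_0=x_0$ and
$$\tilde x_{t+1}=\max\{(1-\varepsilon)^{t+1}x_{t+1},\ \varepsilon^qF(\tilde x_t)\}.$$
Since $\tilde x_t\ge(1-\varepsilon)^tx_t$, we have $(1-\varepsilon)^tx_{t+1}\in\Gamma(\tilde x_t)$. Thus the new path is feasible, and
$$\varepsilon^qF(\tilde x_t)\le\tilde x_{t+1}\le F(\tilde x_t). \tag{3.2}$$

We need the following known theorem. If a map of $\mathbb R^d$ into itself is nonexpansive in the sup norm and has a fixed point, each of its orbits converges to a periodic orbit of period at most $3^d$. See Lemmens and Nussbaum (2012, chapter 4) and, for the bound, Lemmens and Scheutzow (2005). Put $\tau=(3^d)!$, so that every orbit of the $\tau$th iterate of such a map converges.

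**Lemma 3.2.** *There is $C$ such that, for every $B\ge1$, every sequence with $z_0=0$ and $|z_{t+1}-f(z_t)|\le B$ satisfies $|z_{\tau(t+1)}-z_{\tau t}|\le CB$ for all $t$.*

**Proof.** We first show that $f$ is at bounded distance from a piecewise linear map. The graph of $F_i$ lies in the zero set of a nonzero polynomial $\sum c_{\alpha k}x^\alpha y^k$. So for each $u$ the two largest of the numbers $\alpha\cdot u+kf_i(u)$ differ by at most a constant $C_0>0$. If they have the same $k$, then $|(\alpha-\alpha')\cdot u|\le C_0$ with $\alpha\ne\alpha'$. Otherwise $f_i(u)$ is within $C_0$ of one of the forms $(\alpha'-\alpha)\cdot u/(k-k')$, which we call candidates.

The nonzero forms $(\alpha-\alpha')\cdot u$ and the nonzero differences of candidates cut $\mathbb R^d$ into finitely many full-dimensional cones. In one such cone, consider the convex region where all these forms exceed $2C_0$ in absolute value. At each of its points exactly one candidate is within $C_0$ of $f_i$. By continuity it is the same candidate throughout. Every point of the closed cone is at bounded distance from the region, so $f_i$ is at bounded distance from this candidate on the whole cone.

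It follows that $\hat f(u)=\lim_{s\to\infty}f(su)/s$ exists and $|f-\hat f|\le C$. The map $\hat f$ is nonexpansive, fixes $0$, and is linear on each of finitely many polyhedral cones.

Let $J=\hat f^\tau$ and let $E$ be its set of fixed points. All orbits of $J$ converge, so $E$ is also the set of fixed points of $J^\tau$. By Hoffman (1952), the distance to the solution set of a consistent system of linear inequalities is at most a constant times the residual. Applying this on each cone where $J^\tau$ is linear gives
$$\operatorname{dist}(u,E)\le C_1|J^\tau u-u|.$$

We claim that for some $k$
$$\operatorname{dist}(J^ku,E)\le\tfrac12\operatorname{dist}(u,E)\quad\text{for all }u. \tag{3.3}$$
Suppose that for each $k$ some $u_k$ violates this. Let $o_k\in E$ be nearest to $u_k$, at distance $\rho_k>0$. The maps $J_k(u)=(J(o_k+\rho_ku)-o_k)/\rho_k$ are nonexpansive and fix $0$. Distance to $E$ does not increase under $J$. So the unit vectors $\bar u_k=(u_k-o_k)/\rho_k$ satisfy
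$$|J_k^{j+\tau}\bar u_k-J_k^j\bar u_k|\ge1/(2C_1)\quad\text{for }j\le k.$$
By Arzelà–Ascoli, a subsequence yields a nonexpansive map fixing $0$ and a point for which this inequality holds for every $j$. That contradicts the choice of $\tau$ and proves (3.3).

Now let $D_t=\operatorname{dist}(z_{\tau t},E)$. The point $z_{\tau(t+j)}$ is within $CjB$ of $J^jz_{\tau t}$. Hence $D_t\le CB$ for $t<k$, and $D_{t+k}\le D_t/2+CB$ for all $t$. Therefore $D_t\le CB$ for all $t$. Since $|Ju-u|\le2\operatorname{dist}(u,E)$, the lemma follows. Q.E.D.

### 3.2. Rescaling time

The next lemma is purely geometric. Let $\mathcal L$ be a finite set of linear forms on $\mathbb R^n$, and let $z_0,\dots,z_N$ satisfy $|z_{t+1}-z_t|\le1$. A *copy* is a pair $(z_t+v,z_{t+1}+v)$ such that $z_t+v$ is $1$-similar to $z_t$. A *chain* from $a$ to $b$ is a list of copies $(u_1,u_1'),\dots,(u_j,u_j')$. Its *cost* is the total size of its jumps,
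$$|u_1-a|+|u_2-u_1'|+\dots+|b-u_j'|.$$
The empty chain has cost $|b-a|$. Costs are subadditive when chains are joined.

**Lemma 3.3.** *Let $\mathcal L$ have rank $k$. For every $s\in[1/2,2]$ there is a chain from $sz_0$ to $sz_N$ with at most $2N$ copies and cost at most $CN^{2k/(2k+1)}$. The constant depends only on $\mathcal L$ and $n$.*

**Proof.** Let $V$ be the common kernel of the forms and $\Pi$ the orthogonal projection onto it. Write $\|z\|=\max_{\ell\in\mathcal L}|\ell(z)|$, so that $|z-\Pi z|\le C\|z\|$. A copy translated by a vector of $V$ is again a copy.

We use the following rounding fact. For any vectors $\Delta_i\in\mathbb R^n$ there are $n_i\in\{0,2\}$ with
$$\Big|\sum_i(n_i-s)\Delta_i\Big|\le2n\max_i|\Delta_i|. \tag{3.4}$$
Indeed, the polytope defined by $0\le n_i\le2$ and $\sum_i(n_i-s)\Delta_i=0$ is nonempty. At a vertex at most $n$ coordinates lie outside $\{0,2\}$, and we set these to zero.

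We argue by induction on $k$. If $k=0$, every translate of a step is a copy. Apply (3.4) to the steps and lay them end to end from $sz_0$, using step $i$ exactly $n_i$ times. The cost is at most $2n$.

Let $k\ge1$, and put
$$r=N^{(2k-1)/(2k+1)},\qquad h=\lceil N^{2k/(2k+1)}\rceil.$$
We may take $N$ large, since the empty chain serves for bounded $N$. Call a date $t$ *near* if $\|z_t\|\le r$. Divide the dates into consecutive windows of length $h$. Cut the sequence at $0$, at $N$, and at the first and last near date of each window that has one.

This produces at most $CN/h$ segments, of two kinds. A *short* segment joins the first and last near dates of a window. Every other segment has no near date strictly inside it, and we call it *far*.

*Far segments.* Choose $\sigma>0$ such that $\max_{\ell\in\mathcal L'}|\ell(z)|\ge\sigma\|z\|$ for every $z$ and every subset $\mathcal L'\subset\mathcal L$ of rank $k$. Consider a block of at most $b$ steps starting at a point $z$ with $\|z\|>r$. The set $\mathcal L'=\{\ell:|\ell(z)|\le\sigma r\}$ has rank less than $k$. By induction, $s$ times the endpoints of the block are joined by a chain relative to $\mathcal L'$ with cost at most $Cb^{(2k-2)/(2k-1)}$. It has at most two copies per step of the block.

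The block stays within $b$ of $z$, and this chain stays within $Cb$ of $sz$. Take $b=\lfloor cr\rfloor$ with $c$ small. Then each $\ell\notin\mathcal L'$ has the sign of $\ell(z)$, and absolute value at least $1$, on both the block and the chain. So the chain is also a chain relative to $\mathcal L$.

Given a far segment of length $L$, skip its first step at cost at most $2$ and divide the rest into such blocks. This joins $s$ times its endpoints by at most $2L$ copies, at cost at most
$$C\big(Lr^{-1/(2k-1)}+r\big).$$

*Short segments.* Let $\Delta_i$ be the displacement of the $i$th short segment, so that $|\Delta_i|\le h$. Choose the $n_i$ by (3.4). Let the segment run from $z$ to $z'$, and let $o\in V$. Use $n_i$ successive copies of the whole segment, translated by the vectors
$$o+(s-1)\Pi z+j\,\Pi\Delta_i\in V,\qquad 0\le j<n_i.$$
Both $z$ and $z'$ are within $Cr$ of their projections. So this is a chain of cost at most $Cr$ from $sz+o$ to $sz'+o'$, where $o'=o+(n_i-s)\Pi\Delta_i$. This also holds when $n_i=0$.

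*Joining the chains.* Go through the segments in order, starting with the offset $o=0$. For a short segment use the chain just described and replace $o$ by $o'$. For a far segment translate its chain by the current $o$. By (3.4) the last offset has norm at most $Ch$, and one more jump removes it. We have used at most $2N$ copies, and the total cost is at most
$$C\big(h+rN/h+Nr^{-1/(2k-1)}\big)\le CN^{2k/(2k+1)}.$$
Q.E.D.

**Proof of Theorem 3.1.** Put $\beta=1/(2d+1)$ and $\bar m_N=m_{\tau N}(\nu)$. Let $N\ge2$, let $N_1$ be an integer in $[N/2,2N]$, and put $s=N_1/N$.

Take a path attaining $\bar m_N$, regularize it with $\varepsilon=1/N$, and let $z_t=\log\tilde x_{\tau t}$. Then $z_0=0$, and $\nu\cdot z_N\ge\bar m_N-C$ because $(1-1/N)^{\tau N}\ge4^{-\tau}$. By (3.2) and Lemma 3.2,
$$|z_{t+1}-z_t|\le C\log N.$$

Let $S$ be the set of pairs joined by a feasible path of $\tau$ stages. It is semialgebraic, has free disposal and satisfies (A3). Take its forms $\ell$ from Lemma 2.2, with $\eta=1/N$ and $K=C\log N$. Define forms on $\mathbb R^d$ by $\bar\ell(z)=\ell(z,z)$. Note that
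$$\ell(z_t+v,z_{t+1}+v)=\bar\ell(z_t+v)+\ell(0,z_{t+1}-z_t),$$
and that the last term is $O(\log N)$ and does not depend on $v$.

So we can choose $\Lambda=C\log N$, larger than all the steps, with the following property. If $z_t+v$ is $\Lambda$-similar to $z_t$ for the forms $\bar\ell$, then $(u,u')=(z_t+v,z_{t+1}+v)$ is $K$-similar to $(z_t,z_{t+1})$ for the forms $\ell$. Lemma 2.2 and (A3) then give
$$(u-\sigma\mathbf 1,\ u'-(\sigma+2\eta)\mathbf 1)\in\log S\quad\text{for all }\sigma\ge0. \tag{3.5}$$

Apply Lemma 3.3 to the points $(z_t/\Lambda,t)\in\mathbb R^{d+1}$ and the forms $\bar\ell$, whose rank is at most $d$. In the original units we obtain $N'\le2N$ pairs satisfying (3.5). They lead from $0$ to $sz_N$ with jumps of total size at most $CN^{1-\beta}\log N$. Each copy raises the last coordinate by one, so $|N'-N_1|\le CN^{1-\beta}$.

Start at $0$ and follow these pairs by means of (3.5) and free disposal, adding each jump and each loss $2\eta$ to $\sigma$. After $\tau N'$ stages the logarithm of the state is at least $sz_N-CN^{1-\beta}(\log N)\mathbf 1$. With (2.1) this gives
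$$\bar m_{N_1}\ge\frac{N_1}N\,\bar m_N-CN^{1-\beta}\log N.$$
Exchanging the two horizons yields
$$\left|\frac{\bar m_{N_1}}{N_1}-\frac{\bar m_N}N\right|\le CN^{-\beta}\log N\qquad(N\le N_1\le2N).$$
The sum of these bounds over $N,2N,4N,\dots$ is at most $CN^{-\beta}\log N$. So $\bar m_N/N$ converges at this rate, and (2.1) extends the estimate to horizons that are not multiples of $\tau$. This proves (3.1).

Suppose the data and $\nu$ are rational. Quantifier elimination provides the polynomials in Lemmas 2.2 and 3.2, and with them the forms, the cones and $C_0$. Evaluating $f_i$ at one point of each convex region identifies $\hat f$.

Four further integers are needed: a bound for $\log F(\mathbf 1)$ in absolute value, the exponent $q$, the $k$ in (3.3), and an exponent $D'$ such that the polynomials in the proof of Lemma 2.2 always satisfy $\min_j|Q_j|\ge\eta^{D'}$ somewhere on $U$. The first comes from computing $F(\mathbf 1)$. For each of the others, the validity of a trial value is a decidable sentence and a valid value exists, so a search finds one.

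All remaining constants follow from these by the displayed estimates and rational linear algebra. Finally, $\exp m_N(\nu)$ is an algebraic number that quantifier elimination computes. Choosing $N$ from (3.1) gives $\gamma(\nu)$ to the required precision. Q.E.D.

### 3.3. Productivity shocks

Suppose that after the planner chooses $y_t\in\Gamma(x_t)$, the next state is $x_{t+1}=\omega_{t+1}y_t$. The vectors $\omega_t\gg0$ are i.i.d. and take finitely many values. This allows for autoregressive log productivity, through a good with $y_i\le x_i^\varrho$ for a rational $\varrho\in(0,1]$. Fix $\theta>0$, and let $V_N$ be the maximum of $\mathbb E\,x_{N,d}^\theta$ over contingent plans from $\mathbf 1$.

Because Theorem 3.1 does not require convexity, we can treat probability as one more good.

**Proposition 3.4.** *Under (A1)–(A4) the limit $\rho=\lim_NV_N^{1/N}$ exists. It can be computed to any precision if the data, $\theta$ and the law of the shocks are rational. From any $x\gg0$, the supremum of $\mathbb E\sum_t\delta^ta_t^\theta$ is finite if $\delta\rho<1$ and infinite if $\delta\rho>1$.*

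**Proof.** Fix $M\ge2$ and define a deterministic technology $H_M$ with $d+1$ goods. The state $(y,\pi')$ is feasible from $(x,\pi)$ if some $M$-stage contingent plan from $x$ gives $x_M\ge y$ on a nonempty set $A$ of histories, with $\pi'\le\pi\,\mathbb P(A)$. This technology satisfies (A1)–(A3).

To check (A4), regularize such a plan along every history, with parameter $\varepsilon/M$. The result is at least $(1-\varepsilon)y$ on $A$. By (3.2) it is also at least $cF^M(x)$ on every history, whereas every feasible $y$ is at most $CF^M(x)$. These two constants depend on $M$ and $\varepsilon$ but not on $x$. Since $\mathbb P(A)$ is bounded away from zero, (A4) holds in the last coordinate too.

Let $b_k$ be the maximum of $\pi_kx_{k,d}^\theta$ over paths of $H_M$ from $(\mathbf 1,1)$. By Theorem 3.1, $k^{-1}\log b_k$ has a limit $\gamma_M$, computable for rational data. Following the successive plans as long as their events occur shows that $V_{kM}\ge b_k$.

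For the converse, the constants will not depend on $M$. Regularize a plan attaining $V_{kM}$ with $\varepsilon=1/M$. This loses at most a factor $4^{\theta k}$. By (3.2), $\log\tilde x_{(j+1)M}$ is within $CM\log M$ of $f^M(\log\tilde x_{jM})$.

Partition $\mathbb R^d$ into the cubes $z+[0,1)^d$, $z\in\mathbb Z^d$. Given the cube at date $jM$, at most $D=(CM\log M)^d$ cubes are possible at date $(j+1)M$. So one sequence of cubes, with corners $z_0=0,z_1,\dots,z_k$, carries at least a fraction $D^{-k}$ of the expectation.

Let $q_j$ be the largest conditional probability of reaching cube $j+1$, over the histories that are in cube $j$ at date $jM$. The sequence has probability at most $q_0\cdots q_{k-1}$. By free disposal and scaling, the states
$$(e^{z_j-j\mathbf 1},\ q_0\cdots q_{j-1})$$
form a feasible path of $H_M$. Hence
$$b_k\le V_{kM}\le4^{\theta k}e^{\theta(k+1)}D^k\,b_k.$$

As in (2.1), $\log V_N$ has bounded increments. So the upper and lower limits of $N^{-1}\log V_N$ are both within $CM^{-1}\log M$ of $\gamma_M/M$, and $C$ is computable for rational data. Letting $M$ grow proves the first two claims. The last follows because the value at $\mathbf 1$ lies between $\sup_N\delta^{N-1}V_N$ and $\sum_N\delta^{N-1}V_N$, and other positive initial states change it by a bounded factor. Q.E.D.

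### 3.4. A model with two kinds of knowledge

One unit of labor is divided between research, $s$, and training, $1-s$. Research expertise $x_1$ perishes unless it is exercised, and it adds to a durable stock of designs $x_2$. Production skill $x_3$ is durable. Consumption needs both designs and skill:
$$y_1\le2s\,x_1,\qquad y_2\le x_2+x_1,\qquad y_3\le(2-s)\,x_3,\qquad y_4\le\min\{x_2,x_3\}.$$
Assumptions (A1)–(A4) hold with $w=\mathbf 1$.

Suppose the time average of $s_t$ converges to $\bar s$, as it does under any steady or cyclical allocation. By the inequality of arithmetic and geometric means, the growth factors of $x_2$ and $x_3$ are at most $\max\{1,2\bar s\}$ and $2-\bar s$. So that of consumption is at most $4/3$.

Now start from $\mathbf 1$, set $s=1$ for $n$ stages and then $s=0$ for $n$ stages. Both $x_2$ and $x_3$ reach $2^n$, so $g\ge\sqrt2$. With $\theta=1/2$ and $\delta=0.85$,
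$$\delta(4/3)^\theta<1<\delta g^\theta.$$
Every steady or cyclical plan has finite utility, yet the value is infinite. With increasing returns, checking the growth condition on balanced paths is not enough.

## 4. Convex technologies

Under convexity, steady paths do determine $g$, provided each good may have its own rate. Assume:

**(B)** $H$ is a convex cone satisfying (A1) and (A2).

A convex technology that contains the origin and satisfies (A1) and (A2) reduces to this case by adding a fixed factor. Take the closure of the set of pairs $((\lambda,\lambda x),(\lambda',\lambda y))$ with $(x,y)\in H$ and $0\le\lambda'\le\lambda$. With one unit of the new factor, the feasible paths of the original goods are unchanged.

### 4.1. Steady quantities and steady prices

**Theorem 4.1.** *Under (B), for every $\varepsilon>0$ there are vectors $r,\xi,\pi\gg0$ such that, with $R=(1+\varepsilon)r$:*

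*(i) the path $x_t=\xi r^t$ is feasible;*

*(ii) the prices $p_t=\pi R^{-t}$ satisfy $p_{t+1}\cdot y\le p_t\cdot x$ for all $(x,y)\in H$ and $t\ge0$.*

*Consequently $r_i\le g_i\le(1+\varepsilon)r_i$ for every good $i$.*

No irreducibility is assumed. The tolerance cannot be dropped: in (1.1), a path on which $h$ grows exactly at the factor $B$ leaves nothing for production.

**Proof.** Fix $\eta\in(0,1/2]$ and define $\epsilon$ by $\log(1-\epsilon)=-\eta/2$. The dual cone
$$H^\circ=\{(p,q)\ge0:\ q\cdot y\le p\cdot x\text{ for all }(x,y)\in H\}$$
is semialgebraic and has free disposal.

*One stage.* Let $\Delta$ be the set of $\mu$ with $\sum_i\mu_i=1$ and $\mu_i\ge\epsilon/d$. For $x\gg0$ and $\mu\in\Delta$, let $y(x,\mu)$ maximize $\mu\cdot\log y$ over $\Gamma(x)$. It is unique, strictly positive and continuous.

The maximum $\Phi(x)$ is concave and increasing, and $\Phi(sx)=\Phi(x)+\log s$. So it has a supergradient $p\ge0$ with $p\cdot x=1$. For $(x',y')\in H$ and $s>0$,
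$$\mu\cdot\log(y+sy')\le\Phi(x+sx')\le\Phi(x)+s\,p\cdot x'.$$
Letting $s\to0$ shows that $(p,\mu/y)\in H^\circ$. Hence
$$P(x,\mu)=\{p:\ p\cdot x=1,\ (p,\mu/y(x,\mu))\in H^\circ\}$$
is nonempty and convex, and it has a closed graph.

Taking $x'=x$ gives $\mu_iF_i(x)\le y_i\le F_i(x)$, with $F$ as in section 3.1. So $|\log y|\le|\log x|+B$, where $B=|f(0)|+\log(d/\epsilon)$.

*A fixed point.* For $0<\lambda<1/2$ consider the correspondence
$$(u,\mu)\mapsto\Big\{\big((1-\lambda)\log y(e^u,\mu),\ (1-\epsilon)pe^u+\tfrac\epsilon d\mathbf 1\big):\ p\in P(e^u,\mu)\Big\}.$$
It maps $\{|u|\le B/\lambda\}\times\Delta$ into itself, so Kakutani's theorem gives a fixed point $(u,\mu)$. Put $v=\log y(e^u,\mu)$. Then $u=(1-\lambda)v$ and $(1-\epsilon)p\le\mu e^{-u}$. Therefore
$$(u,v)\in\log H,\qquad \big(\log\mu-u,\ \log\mu-v-\tfrac\eta2\mathbf 1\big)\in\log H^\circ. \tag{4.1}$$
Along some sequence $\lambda\to0$, the bounded vectors $\lambda u$ converge to a limit $\chi$. Then $v-u=\lambda v\to\chi$ as well.

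*From a sequence to a steady path.* Apply Lemma 2.2 to $H$ with our $\eta$. If $\ell(\chi,\chi)\ne0$, then $\ell(u,v)$ tends to infinity with the sign of $\ell(\chi,\chi)$. Fix a term of the sequence so late that all these values exceed $K$ in absolute value and $v\ge u+\chi-\eta\mathbf 1$. For every $t\ge0$ the point $(u+t\chi,v+t\chi)$ is then $K$-similar to $(u,v)$. With $\bar u=u+\eta\mathbf 1$, the lemma and free disposal give
$$(\bar u+t\chi,\ \bar u+(t+1)\chi-3\eta\mathbf 1)\in\log H.$$
Subtract $3\eta t\mathbf 1$ from both entries, which is allowed because $H$ is a cone. This is (i), with $\xi=e^{\bar u}$ and $r=e^{\chi-3\eta\mathbf 1}$.

The same argument applies to the second sequence in (4.1). Since $\log\mu$ is bounded, $\lambda$ times that sequence tends to $(-\chi,-\chi)$. The difference of its entries is eventually at least $-\chi-\eta\mathbf 1$. We obtain (ii) with $R=e^{\chi+3\eta\mathbf 1}=e^{6\eta}r$. Choose $\eta$ with $e^{6\eta}\le1+\varepsilon$, and note that multiplying $R$ by a scalar above one preserves (ii).

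Finally, a multiple of the steady path is feasible from $\mathbf 1$, so $r_i\le g_i$. Every feasible path has $p_{N,i}x_{N,i}\le p_0\cdot x_0$, so $g_i\le R_i$. Q.E.D.

**Proposition 4.2.** *Under (B) with rational data, each $g_i$ is an algebraic number that can be computed exactly. For rational $\delta$ and $\theta$, the sign of $\delta g^\theta-1$ is decidable.*

**Proof.** Let $Z$ be the set of $(\xi,r)\gg0$ such that $(\xi r^t,\xi r^{t+1})\in H$ for all large $t$. By Theorem 4.1, $g_i$ is the supremum of $r_i$ over $Z$.

Along such a sequence, each polynomial defining $H$ takes the form $\sum_jA_j(\xi,r)\,(r^{\alpha_j})^t$, with polynomial coefficients $A_j$. Group the terms whose bases $r^{\alpha_j}$ are equal. For large $t$, the sign of the sum is that of the nonzero group with the largest base, or zero if there is none. This is a first-order condition on $(\xi,r)$. So $Z$ has an explicit semialgebraic description over the rationals, and quantifier elimination computes the supremum. Q.E.D.

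### 4.2. Weights and returns unbounded from below

Steady prices give an explicit weight. Steady quantities handle the case in which zero consumption yields $-\infty$.

**Proposition 4.3.** *Assume (B) and $0<\delta<1$.*

*(i) Let $\theta>0$ and $\delta g^\theta<1$. For $\pi$ and $R$ as in Theorem 4.1 with $\varepsilon$ small, a one-stage weight is*
$$\psi(x)=1+\big(R_d\,b(x)\big)^\theta,\qquad b(x)=\inf_{t\in\mathbb N}\ \sum_i\frac{\pi_i}{\pi_d}\Big(\frac{R_d}{R_i}\Big)^tx_i.$$

*(ii) Let $\theta<0$, $W(a,\lambda)=-a^\theta+\delta\lambda$ and $x\gg0$, and let $v$ be the value function. If $\delta g^\theta>1$, then $v(x)=-\infty$. If $\delta g^\theta<1$, then $v(x)$ is finite and*
$$\limsup_N|T^N0(x)-v(x)|^{1/N}\le(\delta g^\theta)^{1/(1-\theta)}.$$

**Proof.** (i) We have $b(x)=\inf_tp_t\cdot x/p_{t,d}$. This function is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because it is increasing and homogeneous on the orthant. For $(x,y)\in H$,
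$$y_d\le b(y)\le\inf_t\frac{p_{t+1}\cdot y}{p_{t+1,d}}\le R_d\,b(x).$$
So $\psi$ is a weight with $\alpha=\delta\max\{1,R_d^\theta\}$, which is less than one for small $\varepsilon$.

(ii) The first claim follows from $v(x)\le-\delta^{N-1}c_N(x)^\theta$. For the second, take a steady path feasible from $x$ with $\rho=\delta r_d^\theta<1$. Its utility is finite, and its stages from $N$ on contribute at least $-C\rho^N$.

Mix this path, with weight $\sigma$, with an optimal $N$-stage plan continued by zeros. Use concavity of utility before stage $N$ and homogeneity afterwards. Since returns are negative, we get
$$T^N0(x)\ge v(x)\ge T^N0(x)-C\sigma-C\sigma^\theta\rho^N.$$
Take $\sigma=\rho^{N/(1-\theta)}$, and then let $r_d$ approach $g$. Q.E.D.

## 5. Some comments

### 5.1. Indivisible techniques

Without (A4), even a rough estimate of $g$ is impossible in general. We use a result of Madani, Hanks and Condon (2003). Let a probabilistic finite automaton have rational transitions, and let $\mathrm{val}$ be the supremum over words of its acceptance probability. No algorithm distinguishes the case $\mathrm{val}\le1/4$ from the case $\mathrm{val}>3/4$.

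**Proposition 5.1.** *For technologies with rational data satisfying (A1)–(A3), no algorithm distinguishes $g\le2$ from $g>8$. This holds even if the planner only chooses, at each stage, one of finitely many Cobb–Douglas techniques with constant returns.*

**Proof.** Add to the automaton two absorbing states $\top$ and $\bot$. Add also a letter that sends the accepting states to $\top$ and the other original states to $\bot$. Introduce one good for each state.

The technique of a letter with transition matrix $P$ is $y_i\le\prod_jx_j^{P_{ij}}$, except that $y_\top\le16x_\top$. Consumption is a further good, bounded by the stock of the initial state's good.

Start from $\mathbf 1$ and dispose of nothing. Let the automaton start at $i$ and read the chosen letters in reverse order. By induction, $\log_{16}x_{N,i}$ is the expected number of its first $N$ dates spent at $\top$. From the initial state this number is at most $N\cdot\mathrm{val}$. A fixed word followed by the new letter achieves $N$ times its acceptance probability, up to a constant. So $g=16^{\mathrm{val}}$. Q.E.D.

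With $\delta=\theta=1/2$, the first case has a weighted contraction and the second has infinite value.

### 5.2. Earlier work

Critical discount factors for growing economies go back to Brock and Gale (1969) and McFadden (1973). Freni, Gozzi and Salvadori (2010) give a sufficient and almost necessary existence condition for linear multisector models in continuous time. Alvarez and Stokey (1998) treat homogeneous programs by bounding the growth of the norm of the state. Bloise, Le Van and Vailakis (2024) and Peng, Stachurski and Yeh (2026) use spectral radius conditions. The latter also relate them to weights, so Proposition 2.1 should be regarded as known in substance.

Theorem 4.1 descends from von Neumann (1945) and Gale (1956). In their balanced paths all goods that are used share one factor. The same is true of each of the several equilibria of Kemeny, Morgenstern and Thompson (1956). Such paths do not produce intermediate factors like $B^{\beta/(1-\alpha)}$ in (1.1).

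The closest result to Theorem 3.1 is that of Bolte, Gaubert and Vigeral (2015). They prove that growth rates exist, coordinate by coordinate, for the iterates of a single increasing homogeneous map definable in an o-minimal structure. There the outputs do not compete for resources. Our theorem admits choices that favor one good at the expense of another, and adds an effective error bound. For families of such maps, Lins and Peperko (2025) study the joint spectral radius, which measures growth of the norm. Gunawardena and Keane (1995) show that coordinate rates may fail to exist even for a single map, so some assumption like (A1) is needed.

Several devices in the proofs are borrowed. Keeping only dominant monomials is standard in tropical geometry. Locating a growth vector through discounted fixed points, and seeking a half-line in its direction, follows Kohlberg (1980). Cutting a path to obtain one of half the length is the method of Burago (1992) for periodic metrics, and (3.4) is the Shapley–Folkman argument. Lemma 3.3 adds an induction that works when the admissible translations vary from place to place.

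### 5.3. Limitations

Exponents in the technology must be rational. The algorithms establish computability and are not meant to be practical, and we do not claim that the exponent in (3.1) is the best possible. Without convexity we approximate $g$ but do not decide the equality $\delta g^\theta=1$. In that borderline case no weight exists, and we do not determine whether the value is finite. Returns unbounded from below are treated only for deterministic convex technologies.
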